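\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{cond}{Condition}
\theoremstyle{remark}
\newtheorem{rmq}{Remark}

\title{\bf Approximate controllability of the transport equation\\ with a localized vector field of fixed shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the continuity equation in $\R^d$ with a bounded Lipschitz drift, controlled through the velocity in a connected open set $\omega$. Duprez, Morancey and Rossi proved approximate controllability in Wasserstein distance, under a geometrical condition, when the control ranges over all Lipschitz vector fields localized in $\omega$.

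We show that one scalar input, with no bound on its amplitude, is enough if $d\geq2$ and the drift is not identically zero in $\omega$. There is a smooth field $b$, vanishing outside $\omega$, such that the controls $a(t)b(x)$ approximately connect any two absolutely continuous probability measures satisfying the geometrical condition. The approximation holds in total variation, and it needs no more time than with arbitrary Lipschitz controls. Neither assumption can be removed, but two scalar inputs suffice in every dimension and for every bounded Lipschitz drift.
\end{abstract}

\section{Introduction}

A large crowd is conveniently described by its density, which is transported by the velocity of the agents. An operator who wants to reshape the crowd can usually act in a limited region only. Moreover, a device installed in this region has a fixed spatial effect, and only its intensity can be tuned. In this article we study how much is lost because of this second restriction.

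Let $\omega\subset\R^d$ be nonempty, open and connected, and let $v:\R^d\to\R^d$ be bounded and Lipschitz. Consider
\begin{equation}\label{eq:transport}
\left\{\begin{array}{ll}
\partial_t\mu+\nabla\cdot((v+u)\mu)=0&\mbox{in }\R^d\times(0,T),\\
\mu(0)=\mu^0&\mbox{in }\R^d.
\end{array}\right.
\end{equation}
The control $u$ belongs to the class $\mc U$ of bounded vector fields that are measurable in time, Lipschitz in space uniformly in time, and zero outside $\omega$. We denote by $\Phi^w_t$ the flow of a field $w$. Absolutely continuous measures are identified with their densities, so that the $L^1$ norm $\|\cdot\|$ is the total variation norm.

The times needed to reach $\omega$ forward and backward along the drift are
$$t^0(x):=\inf\{t\geq0:\Phi^v_t(x)\in\omega\},\qquad t^1(x):=\inf\{t\geq0:\Phi^v_{-t}(x)\in\omega\}.$$
Given probability measures $\mu^0,\mu^1$, set $F_i(t):=\mu^i(t^i\leq t)$ and $F_i^{-1}(m):=\inf\{t\geq0:F_i(t)\geq m\}$. Following \cite{DMR20}, define
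$$T_0:=\sup_{m\in[0,1]}\big\{F_0^{-1}(m)+F_1^{-1}(1-m)\big\}.$$

\begin{cond}[Geometrical condition]\label{cond1}
The probability measures $\mu^0,\mu^1$ are absolutely continuous and $T_0<\infty$.
\end{cond}

Duprez, Morancey and Rossi \cite[Th.~1]{DMR17}, \cite{DMR19} consider absolutely continuous measures with compact support such that $t^i$ is finite on $\supp(\mu^i)$ for $i=0,1$. By compactness, this implies Condition \ref{cond1}. They prove that, for some $T$, controls in $\mc U$ bring $\mu(T)$ arbitrarily close to $\mu^1$ in Wasserstein distance. In \cite[Th.~1.4]{DMR20} they obtain every $T>T_0$, provided that $\omega$ is bounded and that the sets $\{\operatorname{dist}(\cdot,\omega^c)>\varepsilon\}$ are connected for small $\varepsilon$. Stabilization for nonlocal drifts is studied in \cite{PR24}. In all these works, the spatial shape of the control is adapted to the data and to the required accuracy.

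Finitely many inputs have been considered in other settings. Ruiz-Balet and Zuazua \cite{RZ} prove approximate controllability in $L^1$ with one-neuron fields, which have $2d+1$ time-dependent parameters and are not localized. For systems without drift, Agrachev and Sarychev \cite{AS} give Lie algebraic conditions for the control of ensembles, and Jiang and Chen \cite{JC} approximate diffeomorphisms of compact homogeneous spaces with two fields. Hu \cite{Hu} constructs two smooth incompressible fields, vanishing outside a given bounded Lipschitz domain of $\R^2$ or $\R^3$, which achieve mixing in a weak norm. Agrachev and Kazandjian \cite{AK} treat incompressible drifts on the torus with $d$ inputs, and show that no a priori bound on the control time exists in their setting.

We call \emph{profile} a $\mc C^\infty$ vector field on $\R^d$ that vanishes outside $\omega$ and is bounded together with each of its derivatives. Our main result is the following.

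\begin{theorem}\label{th1}
Assume that $d\geq2$ and that $v$ is not identically zero in $\omega$. There exists a profile $b$, depending only on $\omega$ and $v$, with the following property. For all $\mu^0,\mu^1$ satisfying Condition \ref{cond1}, all $T>T_0$ and all $\varepsilon>0$, there exists $a\in\mc C_c^\infty((0,T);\R)$ such that the solution to System \eqref{eq:transport} with
$$u(x,t)=a(t)\,b(x)$$
satisfies $\|\mu(T)-\mu^1\|\leq\varepsilon$.
\end{theorem}

The same scalar input imitates every control of $\mc U$. This holds in any time, without geometrical condition, and for all initial densities at once.

\begin{theorem}\label{th2}
Let $d$, $v$ and $b$ be as in Theorem \ref{th1}. For all $T>0$ and $u\in\mc U$, there exist $a_n\in\mc C^\infty_c((0,T);\R)$ such that
$$\big\|\Phi_T^{v+a_nb}\#\rho-\Phi_T^{v+u}\#\rho\big\|\longrightarrow0\qquad\mbox{for all }\rho\in L^1(\R^d).$$
\end{theorem}

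Thus the sets reachable at time $T$ from a given density, with the controls $a(t)b(x)$ and with the whole class $\mc U$, have the same closure in total variation. The last result shows that the assumptions on $d$ and $v$ are needed, and that a second input removes them.

\begin{theorem}\label{th3}
\begin{enumerate}
\item[(i)] Let $d\geq1$. There exist two profiles $b_1,b_2$, depending only on $\omega$, such that for every bounded Lipschitz $v$ the conclusions of Theorems \ref{th1} and \ref{th2} hold with controls $a_1(t)b_1(x)+a_2(t)b_2(x)$.
\item[(ii)] Assume that $v=0$ in $\omega$, or that $d=1$ and $v$ has compact support in $\omega$. Let $b$ be any bounded Lipschitz field vanishing outside $\omega$. Then there are probability densities $\mu^0,\mu^1$ with compact support in $\omega$ such that, for every $T>0$,
$$\inf_{a\in L^\infty(0,T)}\|\Phi_T^{v+ab}\#\mu^0-\mu^1\|>0.$$
\end{enumerate}
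\end{theorem}

\begin{rmq}
Theorems \ref{th1} and \ref{th3}(i) contain \cite[Th.~1]{DMR17}. Indeed, the hypothesis of that theorem remains true for a suitable bounded connected open subset of $\omega$, see \cite[Lemma~1]{DMR17}. For a bounded control set and compactly supported data, $\supp(\mu(T))$ stays in a ball independent of the control. Convergence in total variation then implies convergence in every Wasserstein distance of finite order.
\end{rmq}

\begin{rmq}
The profile depends very little on the drift. It is built from $\omega$, two points $p,q\in\omega$ and a plane $\Pi$, and it works for every $v$ such that neither $v(p)$ nor $v(q)$ is orthogonal to $\Pi$. No regularity or boundedness of $\omega$ is required. On the other hand, we give no bound on the input $a$.
\end{rmq}

There are two difficulties. The drift is only Lipschitz, so its iterated brackets with $b$ are not defined, and it can be neither reversed nor accelerated. We choose $b$ with a spiral sink that attracts almost every point of $\omega$. We compress the mass near the sink, let the drift act for a very short time, and undo the compression. The outcome is a displacement of order one, whose sign is selected by the rotation. A spiral source provides a second family of displacements. We then adjust $b$ between the source and the sink so that these motions generate all vector fields.

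Several tools come from earlier work. The calculus of maps reachable in small time, and the idea of amplifying a drift by conjugation with dilations, are used by Beauchard and Pozzoli \cite{BP1,BP2} for Schr\"odinger equations; see also \cite{BP3} for flows of control-affine systems. Almost global attraction is obtained by the density argument of Rantzer \cite{Ran}. Cutting the measures into cells of equal mass, and storing mass in $\omega$ until it is needed, are ideas of \cite{DMR17,DMR20}.

Section \ref{s2} collects stability properties of the continuity equation. Theorems \ref{th1} and \ref{th2} are proved in Sections \ref{s3} and \ref{s4}. Section \ref{s5} treats the cases in which two inputs are needed and proves Theorem \ref{th3}.

\section{The continuity equation and the total variation distance}\label{s2}

For $E\subset\R^d$, we view $L^1(E)$ as a subspace of $L^1(\R^d)$. If $\Psi$ is injective and locally bi-Lipschitz on an open set $U$, the push-forward $\Psi\#$ is a linear isometry from $L^1(U)$ onto $L^1(\Psi(U))$. The solution to System \eqref{eq:transport} is $\mu(t)=\Phi_t^{v+u}\#\mu^0$, see \cite[Th.~5.34]{V03}. Linear isometries of $L^1(\R^d)$ are endowed with the strong operator topology. On them, this topology is metrizable and composition is jointly continuous.

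When we speak of local convergence on an open set $U$, we only require each compact subset of $U$ to lie in the domain of the $n$-th map for large $n$.

\begin{lemma}\label{l1}
Let $\Psi_n,\Psi$ be injective and locally bi-Lipschitz on an open set $U$, and set $J_n:=|\det D\Psi_n|$, $J:=|\det D\Psi|$. If $\Psi_n\to\Psi$ locally uniformly and $J_n\to J$ in $L^1_\loc(U)$, then $\Psi_n\#\rho\to\Psi\#\rho$ for all $\rho\in L^1(U)$.
\end{lemma}

\begin{proof}
By density we may take $\rho=(\eta\circ\Psi)J$ with $\eta\in\mc C_c(\Psi(U))$. Let $K:=\Psi^{-1}(\supp\eta)$ and $\rho_n:=\ind_K(\eta\circ\Psi_n)J_n$. Then $\rho_n\to\rho$ and $\Psi_n\#\rho_n=\eta\ind_{\Psi_n(K)}$. Hence $\|\eta-\Psi_n\#\rho_n\|=\|\eta\|-\|\rho_n\|\to0$, and $\Psi_n\#\rho\to\eta$.
\end{proof}

The next lemma is an elementary case of the stability theory of \cite{DL}.

\begin{lemma}\label{l2}
Let $w_n,w$ be fields on $\R^d\times[0,T]$, measurable in time, bounded by $M$ and $M$-Lipschitz in space. Assume one of the following:
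\begin{enumerate}
\item[(a)] $w_n\to w$ and $\nabla\cdot w_n\to\nabla\cdot w$ in $L^1_\loc(\R^d\times[0,T])$;
\item[(b)] $w_n=\alpha_n(t)f_1(x)+\beta_n(t)f_2(x)$ and $w=f_1+f_2$, where $f_1,f_2$ are bounded and Lipschitz and $\alpha_n,\beta_n\to1$ weakly-$*$ in $L^\infty(0,T)$.
\end{enumerate}
Then $\Phi_T^{w_n}\#\to\Phi_T^w\#$ strongly.
\end{lemma}

\begin{proof}
For each $x$, the integral $\int_0^t(w_n-w)(\Phi_s^w(x),s)\,ds$ tends to zero uniformly in $t$. In case (a) this uses the common Lipschitz bound. By Gronwall's lemma and equicontinuity, $\Phi^{w_n}_t(x)\to\Phi_t^w(x)$ locally uniformly in $(x,t)$.

The Jacobians of all these flows lie in $[e^{-dMT},e^{dMT}]$. Therefore, for every $k\in L^1_\loc(\R^d\times[0,T])$,
$$k(\Phi_t^{w_n}(x),t)\to k(\Phi_t^w(x),t)\quad\mbox{in }L^1_\loc(\R^d\times[0,T]),$$
since this is clear for continuous $k$ and extends by density. Liouville's formula reads
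$$\log\det D\Phi_T^{w_n}(x)=\int_0^T(\nabla\cdot w_n)(\Phi_t^{w_n}(x),t)\,dt\quad\mbox{for a.e. }x.$$
Take $k=\nabla\cdot w$ in case (a), and $k=\nabla\cdot f_1$, $k=\nabla\cdot f_2$ in case (b). It follows that the right-hand side converges in $L^1_\loc$ to $\log\det D\Phi^w_T$. It is uniformly bounded, so Lemma \ref{l1} applies.
\end{proof}

In particular, $t\mapsto\Phi_t^v\#=\Phi_1^{tv}\#$ is strongly continuous.

Now fix a profile $b$ and write $g_s:=\Phi_s^b$. This flow preserves $\omega$ and fixes each point of $\omega^c$. Let $\mc R_T$ be the strong closure of $\{\Phi_T^{v+ab}\#:a\in L^\infty(0,T)\}$. By Lemma \ref{l2}(a), the inputs $a\in\mc C_c^\infty(0,T)$ give the same closure. Concatenation of inputs gives $\mc R_T\mc R_{T'}\subset\mc R_{T+T'}$.

\begin{definition}
A \emph{word} is a finite composition of maps $g_s$ with $s\in\R$ and $\Phi^v_\tau$ with $\tau\geq0$. Its \emph{duration} is the sum of the times $\tau$.
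\end{definition}

\begin{lemma}\label{l3}
Let $h>0$ and let $\Psi_n$ be words whose durations tend to zero. There exist $P_n\in\mc R_h$ such that $\|P_n\rho-\Psi_n\#\Phi_h^v\#\rho\|\to0$ for all $\rho\in L^1(\R^d)$.
\end{lemma}

\begin{proof}
We first check that a word of duration $h$ defines an element of $\mc R_h$. Replace each of its $N$ factors $g_s$ by $\Phi_\tau^{v+(s/\tau)b}=\Phi_1^{\tau v+sb}$, and shorten one drift factor of positive duration by $N\tau$. We get a controlled flow at time $h$, whose push-forward tends to that of the word as $\tau\to0$, by Lemma \ref{l2}(a).

If $\tau_n$ is the duration of $\Psi_n$, take $P_n:=(\Psi_n\circ\Phi^v_{h-\tau_n})\#$ for large $n$. The norm in the statement equals $\|\Phi^v_{h-\tau_n}\#\rho-\Phi_h^v\#\rho\|$, which tends to zero.
\end{proof}

\begin{definition}
Let $U\subset\omega$ be open. A smooth embedding $\psi:U\to\omega$ is \emph{fast} if there are words $\Psi_n$, with durations tending to zero, such that
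$$\Psi_n\#\rho\to\psi\#\rho\ \mbox{ for all }\rho\in L^1(U),\qquad\Psi_n\#\rho\to\rho\ \mbox{ for all }\rho\in L^1(\omega^c).$$
A smooth vector field $Z$ on $U$ is \emph{fast} if, for every $t\in\R$, its local flow $\Phi_t^Z$ is fast on the open subset of $U$ where it is defined.
\end{definition}

Nothing is required on $\omega\setminus U$. Since $L^1$ is separable and the operators are isometries, it is enough to check the definition up to an error $\varepsilon$, on finitely many $\rho$ taken in dense subsets, with one word of duration at most $\varepsilon$.

We write $\psi^*Z:=(D\psi)^{-1}Z\circ\psi$ and $[Z,Z']:=DZ'\,Z-DZ\,Z'$.

\begin{lemma}\label{l4}
\begin{enumerate}
\item[(i)] Restrictions and compositions of fast embeddings are fast. A smooth embedding into $\omega$ that is a $\mc C^1_\loc$ limit of fast embeddings is fast.
\item[(ii)] Restrictions and smooth $\mc C^1_\loc$ limits of fast fields are fast. If $Z$, $\psi$ and $\psi^{-1}$ are fast, so is $\psi^*Z$.
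\item[(iii)] The fast fields on a given open set form a Lie algebra.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), restrictions are immediate, and compositions are obtained by composing the words. Limits follow from Lemma \ref{l1}, applied to compactly supported $\rho$.

Item (ii) follows from (i): the $\mc C^1_\loc$ convergence of fields implies that of their local flows, and the flow of $\psi^*Z$ is a restriction of $\psi^{-1}\circ\Phi_t^Z\circ\psi$.

For (iii), real multiples of fast fields are fast by definition. For sums and brackets, use the classical limits
$$\Phi_t^{Z+Z'}=\lim_{n\to\infty}\big(\Phi^Z_{t/n}\circ\Phi^{Z'}_{t/n}\big)^n,\qquad[Z,Z']=\lim_{t\to0}\frac{(\Phi^Z_t)^*Z'-Z'}{t},$$
which hold in $\mc C^1_\loc$ for smooth fields.
\end{proof}

\section{Proof of Theorem \ref{th1}}\label{s3}

The profile is built in Propositions \ref{p1} and \ref{p2}. Propositions \ref{p3}--\ref{p5} show that it allows us to rearrange the mass in $\omega$ almost instantly. The theorem is proved at the end of the section.

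Let $d\geq2$, let $\Pi:=\operatorname{span}(e_1,e_2)$, and let $v_\Pi$ be the orthogonal projection of $v$ on $\Pi$. After a permutation of the coordinates, there are two distinct points $p,q\in\omega$ such that
\begin{equation}\label{eq:pq}
v_\Pi(p)\neq0,\qquad v_\Pi(q)\neq0.
\end{equation}
Define the block diagonal matrix
$$A:=\begin{pmatrix}1&-1\\1&1\end{pmatrix}\oplus\gamma I_{d-2},\qquad\gamma:=\frac45.$$
For $y\in\R^d$ and $s\geq0$ we have
\begin{equation}\label{eq:A}
Ay\cdot y\geq\gamma|y|^2,\qquad|e^{sA}|\leq e^s,\qquad|e^{-sA}|\leq e^{-\gamma s}.
\end{equation}

\begin{prop}\label{p1}
There exists a profile $b$ such that:
\begin{enumerate}
\item[(P1)] $b(x)=-A(x-p)$ on $B_r(p)$ and $b(x)=A(x-q)$ on $B_r(q)$, for some $r>0$ such that these balls are disjoint and contained in $\omega$;
\item[(P2)] the open set $\Omega:=\{x:g_s(x)\to p\mbox{ as }s\to+\infty\}$ has full Lebesgue measure in $\omega$.
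\end{enumerate}
\end{prop}

\begin{proof}
Let $\kappa(x):=|x-p|^{-2d}$. This weight is integrable at infinity but not near $p$.

{\bf Step 1:} We build a profile satisfying (P1) and
\begin{equation}\label{eq:div}
\nabla\cdot(\kappa b)>0\quad\mbox{in }\omega\setminus\{p\}.
\end{equation}
Take $b_0\in\mc C_c^\infty(\omega;\R^d)$ with the required form near $p$ and $q$, and set $f:=\nabla\cdot(\kappa b_0)$. By \eqref{eq:A}, we have $f\geq(2d\gamma-d)\kappa\geq\kappa$ near $p$. Also $f(q)=\kappa(q)\operatorname{tr}A>0$. Choose small disjoint closed balls $K_p,K_q\subset\omega$, centered at $p$ and $q$, on neighborhoods of which $b_0$ has the required form and $f\geq\kappa$, respectively $f>0$.

Let $\omega_1:=\omega\setminus(K_p\cup K_q)$. The set $\{f<0\}$ is relatively compact in $\omega_1$, so there is a nonnegative $\varphi_0\in\mc C_c^\infty(\omega_1)$ with $f+\varphi_0\geq0$. Take also nonnegative $\varphi_k\in\mc C^\infty_c(\omega_1)$, $k\geq1$, of integral one, such that the sets $\{\varphi_k>0\}$ cover $\omega_1$. Since $\int_{K_p}\kappa=\infty$, there is a smooth probability density $\sigma$, with compact support in $K_p\setminus\{p\}$, such that
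$$\Big(1+\int\varphi_0\Big)\sigma\leq\frac\kappa2.$$

Choose $r$ so small that $\omega_2:=\omega\setminus(\overline B_r(p)\cup\overline B_r(q))$ contains $\omega_1$ and $\supp\sigma$. The set $\omega_2$ is connected, because $d\geq2$. On a connected open set, a smooth compactly supported function of integral zero is the divergence of a smooth compactly supported field (this is the identity $H^d_c\simeq\R$, see \cite{BT}). Hence there are $Z_k\in\mc C_c^\infty(\omega_2;\R^d)$ with
$$\nabla\cdot Z_k=\varphi_k-\Big(\int\varphi_k\Big)\sigma,\qquad k\geq0.$$
Let $c_0:=1$. For $k\geq1$, choose $c_k\in(0,2^{-k}]$ with $c_k\|Z_k/\kappa\|_{\mc C^k}\leq2^{-k}$. Then $b:=b_0+\sum_{k\geq0}c_kZ_k/\kappa$ is a profile satisfying (P1), and
$$\nabla\cdot(\kappa b)\geq f+\varphi_0+\sum_{k\geq1}c_k\varphi_k-\Big(1+\int\varphi_0\Big)\sigma.$$
The right-hand side is positive on $\omega_1$ and on $K_q$, and it is at least $\kappa/2$ on $K_p\setminus\{p\}$. This proves \eqref{eq:div}.

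{\bf Step 2:} We argue as in \cite{Ran}. The set $N:=\omega\setminus\Omega$ is invariant under $g_s$ for all $s\in\R$. It does not meet $B_r(p)$, so $\int_N\kappa<\infty$. Liouville's formula gives
$$0=\int_{g_1(N)}\kappa-\int_N\kappa=\int_0^1\!\!\int_{g_s(N)}\nabla\cdot(\kappa b)\,dx\,ds=\int_N\nabla\cdot(\kappa b).$$
By \eqref{eq:div}, the set $N$ is negligible.
\end{proof}

Let $b$ satisfy (P1) and (P2), and let $\Omega':=\{x:g_{-s}(x)\to q\mbox{ as }s\to+\infty\}$. The expressions
$$H(x):=e^{sA}(g_s(x)-p),\qquad H'(x):=e^{sA}(g_{-s}(x)-q)$$
are independent of $s$ for large $s$, when $x\in\Omega$ and $x\in\Omega'$ respectively. They define diffeomorphisms $H:\Omega\to\R^d$ and $H':\Omega'\to\R^d$ such that $H\circ g_s=e^{-sA}H$ and $H'\circ g_s=e^{sA}H'$. Moreover $H(x)=x-p$ on $B_r(p)$.

By (P2), the open set $\mc D:=H(\Omega\cap\Omega')\subset\R^d\setminus\{0\}$ is nonempty. It is invariant under the maps $e^{sA}$, and the \emph{transition map} $\Lambda:=H'\circ H^{-1}$ satisfies
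\begin{equation}\label{eq:equiv}
\Lambda(e^{-sA}y)=e^{sA}\Lambda(y),\qquad y\in\mc D,\ s\in\R.
\end{equation}
Let $X:=\Lambda^*e_1$, a smooth field on $\mc D$. Denote by $\mc Q$ the space of polynomial vector fields of degree at most two, and by $j_yX\in\mc Q$ the second order Taylor polynomial of $z\mapsto X(y+z)$ at $z=0$.

\begin{prop}\label{p2}
There exists a profile satisfying (P1), (P2) and
\begin{enumerate}
\item[(P3)] the polynomials $j_yX$, for $y\in\Pi\cap\mc D$, span $\mc Q$.
\end{enumerate}
\end{prop}

\begin{proof}
Start from the profile $b$ of Proposition \ref{p1}. By \eqref{eq:A}, the map $(s,\zeta)\mapsto e^{sA}\zeta$ identifies the cylinder $\R\times\mathbb S^{d-1}$ with $\R^d\setminus\{0\}$, and $\partial_s$ with the field $Ay$. We call \emph{orbits} the lines $\R\times\{\zeta\}$. A smooth function or field on the cylinder is \emph{invariant} if it does not depend on $s$. Invariant fields are complete. Let $\mc G$ be the group generated by their flows. It acts transitively on the cylinder, and each of its elements commutes with all the maps $e^{sA}$ and changes the coordinate $s$ by a bounded amount.

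{\bf Step 1:} We prove that, for each $\theta\in\mc G$, there is a profile $b_\theta$ satisfying (P1) and (P2) whose transition map is $\Lambda\circ\theta$, with domain $\theta^{-1}(\mc D)$.

Write $\theta$ as a composition of flows of invariant fields. Multiply each field by a smooth cutoff equal to $0$ near the origin and to $1$ near infinity. The new composition is a diffeomorphism $\Theta$ of $\R^d$, equal to the identity near the origin and to $\theta$ near infinity. Thus the image $\Theta_*(-Ay)$ of the field $-Ay$ differs from $-Ay$ only on a compact subset of $\R^d\setminus\{0\}$. Replacing $\Theta$ by $e^{-sA}\circ\Theta\circ e^{sA}$ with $s$ large, we may assume that this compact set lies in $B_r(0)$.

Define $b_\theta:=H^*\Theta_*(-Ay)$ on $\Omega$, and $b_\theta:=b$ elsewhere. It differs from $b$ only on a compact subset of $B_r(p)\setminus\{p\}$, so it is a profile satisfying (P1) with a smaller radius. The map $\Theta^{-1}\circ H$ conjugates its flow on $\Omega$ to $e^{-sA}$, and equals $x-p$ near $p$. Hence the basin of $p$ is still $\Omega$, and the new chart is $\Theta^{-1}\circ H$.

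For large $|y|$, the point with new coordinates $y$ is $x=H^{-1}(\theta(y))$, and $x\notin B_r(p)$. The ball $B_r(p)$ is forward invariant for $b$. So the backward trajectory of $x$ for $b$ avoids this ball, and it is also the backward trajectory of $x$ for $b_\theta$. Therefore the new transition map is defined at $y$ if and only if $\theta(y)\in\mc D$, and it then equals $\Lambda(\theta(y))$. By \eqref{eq:equiv}, this extends to all $y\neq0$.

{\bf Step 2:} We choose $\theta$. The field associated with $b_\theta$ is $X_\theta:=\theta^*X$. Let $E_\theta\subset\mc Q$ be the span of the $j_yX_\theta$ for $y\in\Pi\cap\theta^{-1}(\mc D)$, and let
$$V_\theta:=\{y\in\Pi\cap\theta^{-1}(\mc D):X_\theta(y)\notin\R Ay\}.$$
By \eqref{eq:equiv}, $X(y)\in\R Ay$ is possible only when $\Lambda(y)$ lies on the line $\R A^{-1}e_1$. So $X(y)\notin\R Ay$ at some point of $\mc D$. Since $\mc G$ is transitive and preserves the field $Ay$, the set $V_\theta$ is nonempty for some $\theta$. Among all such $\theta$, fix one for which $\dim E_\theta$ is maximal.

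{\bf Step 3:} We prove that $E_\theta=\mc Q$. Suppose instead that a nonzero linear form $\ell$ on $\mc Q$ vanishes on $E_\theta$. Take points $y_1,\dots,y_N\in\Pi\cap\theta^{-1}(\mc D)$ such that the $j_{y_i}X_\theta$ span $E_\theta$. Removing their orbits from $V_\theta$ leaves a nonempty open subset $V$ of $\Pi$.

Let $k\leq2$ be the largest degree such that $\ell$ does not vanish on all homogeneous fields of degree $k$. Powers of linear forms span the homogeneous polynomials. Hence, for some vector $e$, the polynomial
$$L(\xi):=\ell\big(z\mapsto(\xi\cdot z)^ke\big)$$
is not identically zero. Since $AV$ is open in the plane $\Pi$, the union of the hyperplanes $(Ay)^\perp$, $y\in V$, has nonempty interior in $\R^d$. So there are $\bar y\in V$ and $\xi\perp A\bar y$ with $L(\xi)\neq0$. As $X_\theta(\bar y)\notin\R A\bar y$, a small perturbation of $\xi$ within $(A\bar y)^\perp$ also ensures that $\xi\cdot X_\theta(\bar y)\neq0$.

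Because $\xi\perp A\bar y$, there is an invariant function $\varphi$ with $\varphi(\bar y)=0$ and $\nabla\varphi(\bar y)=\xi$. There is also an invariant field $W$ with $W(\bar y)=e$ that vanishes near the orbits of $y_1,\dots,y_N$. Set $Y:=\varphi^{k+1}W$ and $\theta_t:=\theta\circ\Phi^Y_t\in\mc G$, so that $X_{\theta_t}=(\Phi_t^Y)^*X_\theta$.

The flow of $Y$ fixes $\bar y$, hence $\bar y\in V_{\theta_t}$. It is the identity near each $y_i$, hence $E_\theta\subset E_{\theta_t}$. Moreover,
$$\frac{d}{dt}\Big|_{t=0}X_{\theta_t}(\bar y+z)=[Y,X_\theta](\bar y+z)=-(k+1)\big(\xi\cdot X_\theta(\bar y)\big)(\xi\cdot z)^ke+O(|z|^{k+1}).$$
By the choice of $k$, the remainder does not contribute to $\ell$. Therefore
$$\frac{d}{dt}\Big|_{t=0}\ell(j_{\bar y}X_{\theta_t})=-(k+1)\big(\xi\cdot X_\theta(\bar y)\big)L(\xi)\neq0.$$
For small $t\neq0$ we get $j_{\bar y}X_{\theta_t}\notin E_\theta$, which contradicts the maximality of $\dim E_\theta$. So $b_\theta$ satisfies (P3).
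\end{proof}

From now on, $b$ is the profile given by Proposition \ref{p2}. The drift played no role in its construction, apart from the choice of $p$, $q$ and $\Pi$.

\begin{prop}\label{p3}
If \eqref{eq:pq} holds, every smooth vector field on $\Omega$ is fast.
\end{prop}

\begin{proof}
We use $H$ to identify $\Omega$ with $\R^d$. The maps $e^{-sA}$ are then fast, since they represent the words $g_s$ of duration zero.

{\bf Step 1:} We prove that the translation by any $\xi\in\Pi\setminus\{0\}$ is fast. The matrix $e^{-s}e^{sA}$ acts on $\Pi$ as the rotation of angle $s$, and it tends to zero on $\Pi^\perp$ as $s\to+\infty$. Let $c:=|\xi|/|v_\Pi(p)|$. Along a suitable sequence $s\to+\infty$, we thus have
$$c\,e^{-s}e^{sA}v(p)\to\xi.$$
Consider the words $\Psi_s:=g_{-s}\circ\Phi^v_\tau\circ g_s$, of duration $\tau:=ce^{-s}$. On any fixed ball, for large $s$,
$$H\circ\Psi_s\circ H^{-1}(y)=y+R_s(y),\qquad R_s(y):=e^{sA}(\Phi_\tau^v-\mathrm{id})(p+e^{-sA}y).$$
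Since $\Phi_\tau^v(p)-p=\tau v(p)+O(\tau^2)$, we have $R_s(0)\to\xi$. The Lipschitz constant of $\Phi^v_\tau-\mathrm{id}$ is at most $e^{\tau\operatorname{Lip}(v)}-1$. So \eqref{eq:A} gives
$$\operatorname{Lip}(R_s)\leq e^s\big(e^{\tau\operatorname{Lip}(v)}-1\big)e^{-\gamma s}=O(e^{-\gamma s}).$$
By Lemma \ref{l1}, $\Psi_s\#\rho$ converges to the translate of $\rho$ for compactly supported $\rho\in L^1(\Omega)$, hence for all $\rho\in L^1(\Omega)$. If $\rho\in L^1(\omega^c)$, then $g_{\pm s}\#\rho=\rho$, and
$$\|\Psi_s\#\rho-\rho\|=\|\Phi_\tau^v\#\rho-\rho\|\to0.$$
Thus the translation is fast.

The same argument applies to $-b$, $q$ and $H'$. It shows that $(H')^*e_1$ is fast on $\Omega'$. By restriction, $X$ is fast on $\mc D$.

{\bf Step 2:} We prove that every element of $\mc Q$ is fast on $\R^d$. Let $Q(y)=y^\alpha e_j$ with $|\alpha|\leq2$. By (P3), $Q=\sum_ic_i\,j_{y_i}X$ for finitely many $y_i\in\Pi\cap\mc D$. By Step 1 and Lemma \ref{l4}, the field
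$$Z(y):=\sum_ic_iX(y_i+y)$$
is fast on a neighborhood of the origin. The remainder $R:=Z-Q$ satisfies $R(y)=O(|y|^3)$ and $DR(y)=O(|y|^2)$.

For $s\in2\pi\mathbb N$, the matrix $e^{sA}$ is diagonal with entries $e^{\lambda_is}$, where $\lambda:=(1,1,\gamma,\dots,\gamma)$. By Lemma \ref{l4}, the fields
$$e^{(\alpha\cdot\lambda-\lambda_j)s}e^{sA}Z(e^{-sA}y)=Q(y)+e^{(\alpha\cdot\lambda-\lambda_j)s}e^{sA}R(e^{-sA}y)$$
are fast, on domains that exhaust $\R^d$. Since $\alpha\cdot\lambda-\lambda_j\leq2-\gamma$, the $\mc C^1$ norm of the last term on a fixed ball is
$$O\big(e^{(2-\gamma)s}e^se^{-3\gamma s}\big)=O(e^{-s/5}).$$
Hence $Q$ is fast, and so is every element of $\mc Q$.

{\bf Step 3:} It is classical that $\mc Q$ generates the Lie algebra of all polynomial fields when $d\geq2$; see \cite{CLT} for a use of this fact in control theory. We recall the argument. For $i\neq j$,
\begin{gather*}
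[y_j^2e_j,\,y^\alpha e_j]=(\alpha_j-2)\,y_jy^\alpha e_j,\qquad[y_iy_je_j,\,y^\alpha e_j]=(\alpha_j-1)\,y_iy^\alpha e_j,\\
[y_j^2e_i,\,y_iy_je_j]=y_j^3e_j-2y_iy_j^2e_i.
\end{gather*}
We obtain $y^\beta e_j$ by induction on $|\beta|\geq3$. The first identity applies if $\beta_j\notin\{0,3\}$. The second one applies if $\beta_j\in\{0,3\}$ and $\beta_i>0$ for some $i\neq j$. The only remaining field is $y_j^3e_j$. It comes from the third identity, since $y_iy_j^2e_i$ falls under the first case.

By Lemma \ref{l4}, all polynomial fields are fast. They are dense for the $\mc C^1_\loc$ topology, so all smooth fields are fast.
\end{proof}

We next remove the restriction to $\Omega$.

\begin{prop}\label{p4}
Every orientation preserving smooth embedding $\psi$ of an open set $U\subset\omega$ into $\omega$ is fast.
\end{prop}

\begin{proof}
Let $\Gamma$ be the group of time-one maps of smooth time-dependent fields with compact support in $\Omega$. Freezing the time variable on short intervals, we see that each element of $\Gamma$ is a $\mc C^1$ limit of compositions of autonomous flows. By Proposition \ref{p3} and Lemma \ref{l4}, it is fast.

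By (P2), the open set $U\cap\Omega\cap\psi^{-1}(\Omega)$ has full measure in $U$. By Vitali's theorem, it contains disjoint closed balls $B_1,B_2,\dots$ that cover almost all of $U$. It is therefore enough to find, for each $N$, a map $\phi_N\in\Gamma$ equal to $\psi$ on $B_1\cup\dots\cup B_N$.

We use the disc theorem \cite[Chap.~8, Th.~3.1]{Hir}: two orientation preserving embeddings of a closed $d$-ball into a connected oriented $d$-manifold without boundary are related by a compactly supported ambient isotopy. Let $\phi_0:=\mathrm{id}$, and assume that $\phi_{N-1}$ is built. The manifold $\Omega\setminus\bigcup_{i<N}\psi(B_i)$ is connected, since $\Omega$ is connected and $d\geq2$. It contains both $\phi_{N-1}(B_N)$ and $\psi(B_N)$. The disc theorem gives $\phi\in\Gamma$, supported in this manifold, with $\phi\circ\phi_{N-1}=\psi$ on $B_N$. We set $\phi_N:=\phi\circ\phi_{N-1}$.
\end{proof}

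\begin{prop}\label{p5}
Let $h>0$, and let $\nu,\nu'$ be probability densities such that $\nu'=\Phi^v_h\#\nu$ a.e.\ outside $\omega$. For every $\eta>0$, there exists $P\in\mc R_h$ with $\|P\nu-\nu'\|\leq\eta$.
\end{prop}

\begin{proof}
The functions $\ind_\omega(\Phi_h^v\#\nu)$ and $\ind_\omega\nu'$ have the same mass $M$. If $M=0$, take $P=\Phi_h^v\#$. Otherwise, approximate them within $\eta/4$ by
$$\rho=\frac MN\sum_{i=1}^N\frac{\ind_{C_i}}{|C_i|},\qquad\rho'=\frac MN\sum_{i=1}^N\frac{\ind_{C_i'}}{|C_i'|},$$
where each of the families $(C_i)$ and $(C_i')$ consists of open boxes with disjoint closures contained in $\omega$. To do so, start from step functions on cubes whose masses are rational multiples of $M$, take a common denominator $N$, cut the cubes into slabs of mass $M/N$, and shrink the slabs slightly.

Let $\psi$ map each $C_i$ onto $C_i'$ by an orientation preserving affine map. Then $\psi\#\rho=\rho'$, and $\psi$ is fast by Proposition \ref{p4}. The corresponding words satisfy $\limsup_n\|\Psi_n\#\Phi_h^v\#\nu-\nu'\|\leq\eta/2$. We conclude with Lemma \ref{l3}.
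\end{proof}

It remains to collect the mass when it enters $\omega$, to store it, and to release it at the right time.

\begin{proof}[Proof of Theorem \ref{th1}]
The definition of $T_0$ implies that $t^i\leq T_0$ holds $\mu^i$-a.e., and that
\begin{equation}\label{eq:mass}
\mu^0(t^0>t)+\mu^1(t^1>T_0-t)\leq1\qquad\mbox{for all }t\in\R.
\end{equation}
Indeed, if \eqref{eq:mass} fails, there is $m$ with $F_0(t)<m<1-F_1(T_0-t)$. By right continuity, $F_0^{-1}(m)>t$ and $F_1^{-1}(1-m)>T_0-t$, a contradiction.

Let $\delta:=(T-T_0)/3$ and $h:=T/n$. Define
$$k^0(x):=\inf\{k\in\mathbb N^*:\Phi^v_{kh}(x)\in\omega\},\qquad k^1(x):=\inf\{k\in\mathbb N^*:\Phi^v_{-kh}(x)\in\omega\},$$
and $G^i:=\{hk^i\leq t^i+\delta\}$. Since $\omega$ is open, $hk^i\to t^i$ pointwise as $n\to\infty$. Fix a probability density $\sigma$ with compact support in $\omega$. Then fix $n$ so large that $\mu^i(G^i)\geq1-\varepsilon/8$ for $i=0,1$ and that $\Phi_h^v(\supp\sigma)\subset\omega$.

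For $0\leq k\leq n$, define the mass not yet collected and the mass already released by
$$I_k:=\Phi^v_{kh}\#\big(\mu^0\ind_{G^0\cap\{k^0>k\}}\big),\qquad O_k:=\Phi^v_{-(n-k)h}\#\big(\mu^1\ind_{G^1\cap\{k^1\geq n-k\}}\big).$$
With $t:=kh-\delta$, we have
$$\|I_k\|\leq\mu^0(t^0>t),\qquad\|O_k\|\leq\mu^1(t^1\geq T-kh-\delta)\leq\mu^1(t^1>T_0-t).$$
By \eqref{eq:mass}, the number $m_k:=1-\|I_k\|-\|O_k\|$ is nonnegative. Thus
$$\nu_k:=I_k+O_k+m_k\sigma$$
is a probability density. On $G^i$ we have $hk^i\leq T_0+\delta<T$ for $\mu^i$-a.e.\ point, so $O_0=I_n=0$. Since $I_0=\mu^0\ind_{G^0}$ and $O_n=\mu^1\ind_{G^1}$, it follows that
$$\|\nu_0-\mu^0\|\leq\varepsilon/4,\qquad\|\nu_n-\mu^1\|\leq\varepsilon/4.$$

For $1\leq k\leq n$, the functions
\begin{align*}
\Phi_h^v\#I_{k-1}-I_k&=\Phi^v_{kh}\#\big(\mu^0\ind_{G^0\cap\{k^0=k\}}\big),\\
O_k-\Phi_h^v\#O_{k-1}&=\Phi^v_{-(n-k)h}\#\big(\mu^1\ind_{G^1\cap\{k^1=n-k\}}\big)
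\end{align*}
vanish outside $\omega$, and so do $\sigma$ and $\Phi_h^v\#\sigma$. Hence $\nu_k=\Phi_h^v\#\nu_{k-1}$ outside $\omega$. Proposition \ref{p5} gives $P_k\in\mc R_h$ with $\|P_k\nu_{k-1}-\nu_k\|\leq\varepsilon/(4n)$. These operators are isometries, so $P:=P_n\cdots P_1\in\mc R_T$ satisfies $\|P\mu^0-\mu^1\|\leq3\varepsilon/4$. The result follows from the definition of $\mc R_T$.
\end{proof}

\begin{rmq}
As in \cite{DMR20}, the time $T_0$ is optimal among the times at which all the mass has met $\omega$. Let $T<T_0$ be such that $\mu^0(t^0\geq T)=0$. Choose $m$ and $t$ with $t<F_0^{-1}(m)$ and $T-t<F_1^{-1}(1-m)$, so that $F_0(t)+F_1(T-t)<1$. Let $u\in\mc U$. If $t^0(x)>t$ and $t^1(\Phi_T^{v+u}(x))>T-t$, the trajectory of $x$ avoids $\omega$ on $[0,T]$, and so $t^0(x)\geq T$. Therefore
$$\mu(T)(t^1>T-t)\leq F_0(t)<\mu^1(t^1>T-t),$$
and $\|\mu(T)-\mu^1\|$ has a positive lower bound independent of $u$.
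\end{rmq}

\section{Proof of Theorem \ref{th2}}\label{s4}

We have to prove that $\Phi_T^{v+u}\#\in\mc R_T$ for all $T>0$ and $u\in\mc U$.

{\bf Step 1:} Let $u=f(x)$ with $f\in\mc C_c^\infty(\omega;\R^d)$, and let $h:=T/n$. The map $\Phi_h^f$ is the identity outside $\omega$, and its restriction to $\omega$ is fast by Proposition \ref{p4}. By Lemma \ref{l3}, $(\Phi^f_h\circ\Phi_h^v)\#\in\mc R_h$. Hence $(\Phi^f_h\circ\Phi_h^v)^n\#\in\mc R_T$.

The map $(\Phi^f_h\circ\Phi_h^v)^n$ is the flow at time $T$ of $\alpha_n(t)v+(2-\alpha_n(t))f$, where $\alpha_n$ takes alternately the values $2$ and $0$ on intervals of length $h/2$. Lemma \ref{l2}(b) gives $\Phi_T^{v+f}\#\in\mc R_T$.

{\bf Step 2:} Let $u=f(x)$ be bounded, Lipschitz and zero outside $\omega$. Take a Lipschitz function $\chi:[0,\infty]\to[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty]$, and set
$$f_n(x):=\chi\big(n\operatorname{dist}(x,\omega^c)\big)\big(1-\chi(|x|/n)\big)f(x).$$
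These fields have compact support in $\omega$. They are uniformly Lipschitz, because $|f|\leq\operatorname{Lip}(f)\operatorname{dist}(\cdot,\omega^c)$ when $\omega\neq\R^d$. They coincide with $f$ on any compact subset of $\omega$ for large $n$, and $Df=0$ a.e.\ on $\omega^c$. Thus $f_n\to f$ in $W^{1,1}_\loc(\R^d)$. After mollification, we may assume that $f_n\in\mc C_c^\infty(\omega;\R^d)$. Step 1 and Lemma \ref{l2}(a) give $\Phi_T^{v+f}\#\in\mc R_T$.

{\bf Step 3:} By concatenation, the result holds for controls that are piecewise constant in time. Given $u\in\mc U$, let $u_n$ be obtained by averaging $u$ in time over $n$ equal subintervals of $[0,T]$. Then $u_n\in\mc U$ with the same bounds as $u$. Moreover, $u_n\to u$ and $\nabla\cdot u_n\to\nabla\cdot u$ in $L^1_\loc$. Lemma \ref{l2}(a) concludes the proof.\qed

\section{Examples requiring two inputs: proof of Theorem \ref{th3}}\label{s5}

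We first give the two obstructions of item (ii), then prove item (i).

{\bf A drift vanishing in $\omega$.} Let $\mu^0$ be any probability density with compact support in $\omega$. Then $\mu(T)=g_s\#\mu^0$ with $s=\int_0^Ta$. The case $b=0$ is trivial, so let $b(x_0)\neq0$. Choose $t>0$ so small that $g_t(x_0)\neq x_0$ and $\|g_t\#\mu^0-\mu^0\|\leq1$. Let $\mu^1$ be a probability density supported in a small ball $B\subset\omega$ around $x_0$ with $g_t(B)\cap B=\emptyset$. Since $g_t$ and $g_s$ commute,
$$2=\|g_t\#\mu^1-\mu^1\|\leq2\|\mu(T)-\mu^1\|+\|g_t\#\mu^0-\mu^0\|.$$
Hence $\|\mu(T)-\mu^1\|\geq1/2$ for all $T$ and $a$.

{\bf The real line.} Let $d=1$ and let $v$ have compact support in the interval $\omega$. Suppose first that $b(x_0)=0$ for some $x_0\in\omega$, and that for instance $v(x_0)\geq0$. Then $[x_0,\infty)$ is forward invariant for every input, so no mass can go from the right of $x_0$ to its left.

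Suppose now that $b$ has no zero in $\omega$. In the coordinate $y=\int dx/b(x)$, the characteristics solve $\dot y=V(y)+a(t)$, where $V=v/b$ is Lipschitz with compact support. Their flow at time $T$ is bi-Lipschitz with constant $e^{T\operatorname{Lip}(V)}$, whatever $a$ is; the same observation appears in \cite[Th.~5]{AK}. If $\mu^0$ has a bounded density with compact support in $\omega$, the density of $\mu(T)$ in the coordinate $y$ is bounded independently of $a$. So $\mu(T)$ stays at positive distance from any $\mu^1$ with compact support in $\omega$ whose density is not essentially bounded. This proves item (ii).

{\bf Two inputs.} Section \ref{s2} is unchanged if words contain the flows of both $b_1$ and $b_2$, with duration zero.

Let $d\geq2$. Choose any distinct $p,q\in\omega$, let $b_1$ be the profile of Proposition \ref{p2}, and let $b_2$ be a profile with $b_2(p)=b_2(q)=e_1$. Assumption \eqref{eq:pq} was used only in Step 1 of Proposition \ref{p3}. There we replace $\Phi^v_\tau$ by $\Phi_\tau^{b_2}$. The rest of Sections \ref{s3} and \ref{s4} then applies to any drift.

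Let $d=1$. Take a profile $b_1$ that is positive in $\omega$, and a nonzero $b_2\in\mc C_c^\infty(\omega)$. The flow of $b_1$ identifies $\omega$ with $\R$, in such a way that $b_1=\partial_y$ and $b_2=f(y)\partial_y$ with $f\in\mc C_c^\infty(\R)$. By Lemma \ref{l4}, all linear combinations of translates of $f$ are fast. They are dense in $\mc C^\infty(\R)$. Indeed, a compactly supported distribution $S$ that annihilates them satisfies $\widehat S(\xi)\widehat f(-\xi)=0$, and both factors are entire, so $S=0$.

Thus every smooth field on $\omega$ is fast, which is all that Section \ref{s4} requires. As in Proposition \ref{p4}, every increasing diffeomorphism of $\omega$ equal to the identity outside a compact set is fast, since linear interpolation joins it to the identity. In Proposition \ref{p5}, number the intervals $C_i$ and $C_i'$ from left to right. Then $\psi$ extends to such a diffeomorphism, and the proof of Theorem \ref{th1} goes through. This proves item (i).\qed

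\section{Conclusion}

For approximate controllability of densities, the whole class of Lipschitz controls localized in a connected open set can be replaced by one smooth field with a scalar amplitude, as soon as $d\geq2$ and the drift does not vanish identically in that set. No time is lost, and the approximation holds in total variation. Two fields are enough in all the other cases.

Our proof gives no estimate of the input in terms of the accuracy. It also leaves open whether a single profile can serve all drifts that do not vanish identically in $\omega$, and whether the result extends to drifts with interaction terms.

\end{document}
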